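# On the Best Least Squares Fit in Noncommutative Algebras and Superlinear Multilevel Toeplitz Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

No algebra of matrices diagonalized by a unitary transform yields superlinear preconditioners for all multilevel Toeplitz matrices. We show that this obstruction disappears in noncommutative algebras, and we determine how much noncommutativity is needed. For $d$-level Toeplitz matrices $T$ of order $N=n^d$, $d\ge2$, we construct algebras $\mathcal L$ in which the best least squares fit $\mathcal L_T$ is computed, to any fixed polynomial accuracy, and inverted in $O(N\log N)$ operations. If the symbol is continuous, then $\|T-\mathcal L_T\|\to0$. If it is positive, with power-like singularities confined to finitely many prescribed coordinate hyperplanes, then all eigenvalues of $\mathcal L_T^{-1}T$ are $1+O(n^{-1/3}\log n)$. Conversely, for $1\le j\le d$ and $n\ge1/\varepsilon$, an algebra with blocks of order at most $(c/\varepsilon)^j$ leaves at least $c\varepsilon n^{d-j}$ eigenvalues outside $[1-\varepsilon,1+\varepsilon]$ for some positive symbol of degree one. The exponents $j$ and $d-j$ are sharp.

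## 1 Introduction

A system $T\mathbf x=\mathbf b$ can be preconditioned by the matrix $\mathcal L_T$ which is nearest to $T$, in Frobenius norm, in an algebra $\mathcal L$ with fast arithmetic. This best least squares (l.s.) fit was introduced for circulants by T. Chan [5]. For one-level Toeplitz matrices with continuous positive symbol it is *superlinear*: for each $\varepsilon>0$, the number of eigenvalues of $\mathcal L_T^{-1}T$ outside $[1-\varepsilon,1+\varepsilon]$, called *outliers*, is bounded independently of the dimension [4].

With $d\ge2$ levels of order $n$ the situation changes. Serra Capizzano and Tyrtyshnikov proved that circulant-like algebras must allow a number of outliers of order $n^{d-1}$ [15]. The result was extended to all algebras $sd\,U=\{U\operatorname{diag}(\mathbf z)U^*\}$, $U$ unitary [14]; see also [16], and [9] for a recent negative result on Cauchy-like transforms. If the symbol has zeros, the classical algebras do not even ensure a bounded condition number [12], although the $\tau$ algebra admits partial positive results with one level [13].

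Di Fiore, Fanelli and Zellini [7], following [8], observe that the main properties of $\mathcal L_T$ do not require commutativity, and they test the dihedral group algebra as a preconditioner. This suggests the question studied here: can a noncommutative algebra do what all the algebras $sd\,U$ cannot?

The reason to expect so is visible in the shift matrix $S$ of order $n$, which satisfies
$$S^*S-SS^*=\mathbf e_0\mathbf e_0^*-\mathbf e_{n-1}\mathbf e_{n-1}^*.$$
With $d$ levels this commutator has norm one and rank $2n^{d-1}$, and it is supported on the boundary of the index cube. A commutative algebra must treat it as an error. A noncommutative algebra can store it in small diagonal blocks.

The results are arranged as follows.

In Section 2 we construct algebras $\mathcal L(n,K,Z)$. The parameter $K$ controls the order of the blocks, and $Z$ is a finite set of frequencies at which the symbol may be singular. The algebra does not depend otherwise on the symbol.

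In Section 3 we prove that $\mathcal L_T$ is asymptotically exact. For every continuous symbol, possibly complex or matrix valued, $\|T-\mathcal L_T\|$ is bounded by a constant times the modulus of continuity at $1/K$. For integrable positive symbols satisfying the derivative bound (3.2), and for $K\ge n^a$ with $a>0$ fixed,
$$(1-C/K)\,T\le\mathcal L_T\le(1+C/K)\,T .$$
These symbols may have zeros of arbitrary finite order. For $d\ge2$ one can take $K$ of order $n^{1/3}/\log n$ at a cost of $O(N\log N)$ operations, $N=n^d$. For large $n$, the error in the system is then reduced by a factor $\eta$ in $O(N\log(N/\eta))$ operations. Multigrid methods already have optimal cost for certain band matrices [1]. Here the matrices may be dense, and the convergence factor tends to zero.

In Section 4 we find, for fixed $\varepsilon$, the order of the least number of outliers on a set of $2d$ positive symbols of degree one. With $c,C$ depending only on $d$, it is as follows.

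| admitted order of the blocks | outliers as $n\to\infty$ |
|---|---|
| between $(C/\varepsilon)^{j-1}$ and $(c/\varepsilon)^j$, $\ 1\le j\le d$ | of order $n^{d-j}$ |
| at least $(C/\varepsilon)^d$ | none |

The known barrier belongs to the case $j=1$. For $d\ge2$, blocks of bounded order, such as those of the dihedral algebra, never give superlinear preconditioners for all continuous positive symbols. Blocks whose order tends to infinity, however slowly, suffice. We also prove that the dependence of $\mathcal L$ on the position of the zeros cannot be removed.

The tools of Section 2 are borrowed. The basis is a discrete form of Meyer's wavelets [11], obtained by the folding of Coifman and Meyer [6]. Israel and Mayeli [10] use related bases as approximate eigenvectors of spatio-spectral limiting operators. Joining the two ends of a shift by slowly varying rotations is Berg's technique [2], and qualitative norm approximation by finite dimensional algebras is studied in operator theory [3]. To our knowledge, the preconditioners, their relative error and cost, and the lower bounds for noncommutative algebras are new. All levels have the same order $n$, the constants are not optimized, and no numerical experiments are reported.

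## 2 The Best Least Squares Fit in a Block Algebra

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with measure normalized to one, and let $|\theta|$ be the distance of $\theta$ from $0$ in $\mathbb T$. Vectors $\mathbf v\in\mathbb C^N$, $N=n^d$, $n\ge2$, are indexed by $x\in\{0,\dots,n-1\}^d$, and
$$\hat{\mathbf v}(\theta)=\sum_x v_xe^{\mathbf i x\cdot\theta}.$$
We identify $\mathbf v$ with $\hat{\mathbf v}\in L^2(\mathbb T^d)$. The Toeplitz matrix with symbol $f\in L^1(\mathbb T^d)$ is $T_n(f)=(t_{x-y})$, where the $t_m$ are the Fourier coefficients of $f$. Thus
$$\langle T_n(f)\mathbf v,\mathbf w\rangle=\int f\,\hat{\mathbf v}\,\overline{\hat{\mathbf w}} .$$
Unmarked matrix norms are spectral norms, and "pd" means hermitian positive definite. Constants $C$ may change from line to line and never depend on $n$ or $K$.

**Definition 2.1** *A set $\mathcal L$ of $N\times N$ matrices has* block size *at most $\beta$ if $\mathbb C^N$ is an orthogonal sum of subspaces of dimension at most $\beta$, called* blocks, *each invariant under all matrices of $\mathcal L$.*

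**Example 1.** The algebras $sd\,U$ have block size one. The dihedral algebra of [7] has block size at most two, because the irreducible representations of a dihedral group have degree at most two. $\square$

### An orthonormal basis of $\mathbb C^n$

Fix a $C^\infty$ function $\varphi:\mathbb R\to[0,\pi/2]$ which vanishes on $(-\infty,1/3]$ and satisfies $\varphi(s)+\varphi(1-s)=\pi/2$. Set
$$\chi(s)=\sin\varphi(|s|)\,\cos\varphi(|s|/2).$$
This function is smooth and supported in $1/3\le|s|\le4/3$.

In this subsection the unit vector of index $x$ is written $\mathbf e_s$, where $s=x+\frac12$ is read modulo $n$. All sums over $s$ run on half-integers.

Let $\ell$ be the power of two with $n/4<\ell\le n/2$. The *scales* are the numbers
$$M=1,2,4,\dots,\ell/2\qquad\text{and}\qquad M=n-\ell .$$
There are at most $\log_2n$ scales, and each is at least twice the previous one. For $\lambda=(M,k)$, $0\le k<M$, set $\theta_\lambda=(2k+1)\pi/M$ and
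$$
\mathbf u_\lambda=\frac1{\sqrt M}\sum_s\chi(s/M)\,e^{-\mathbf is\theta_\lambda}\mathbf e_s\qquad(M\le\ell/2),
$$
$$
\mathbf u_\lambda=\frac1{\sqrt M}\sum_{0<s<n}\sin\varphi\Big(\frac s\ell\Big)\sin\varphi\Big(\frac{n-s}\ell\Big)e^{-\mathbf is\theta_\lambda}\mathbf e_s\qquad(M=n-\ell).
$$
Finally, set $\mathbf u_0=(\mathbf e_{1/2}+\mathbf e_{-1/2})/\sqrt2$.

**Lemma 2.2**

*(i) These $n$ vectors are the columns of a unitary matrix $U$. Both $U$ and $U^*$ can be applied in $O(n\log n)$ operations.*

*(ii) There are trigonometric polynomials $a_M,b_M$ of degree at most $2M$ such that, for $\lambda=(M,k)$ and every $r\ge0$,*
$$\hat{\mathbf u}_\lambda(\theta)=e^{-\mathbf i\theta_\lambda/2}\big[a_M(\theta-\theta_\lambda)+e^{\mathbf in\theta}b_M(\theta-\theta_\lambda)\big],\tag{2.1}$$
$$|a_M(\theta)|+|b_M(\theta)|\le C_rM^{1/2}(1+M|\theta|)^{-r}.\tag{2.2}$$

*(iii) For every scale $M$ and every $\theta$,*
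$$\int\sum_{k}|\theta-\theta'|\,|\hat{\mathbf u}_{M,k}(\theta)\,\hat{\mathbf u}_{M,k}(\theta')|\,d\theta'\le\frac CM.\tag{2.3}$$

**Proof.** (i) For $m=1,2,4,\dots,\ell$ and $m/3<s<2m/3$, define
$$\mathbf p_s=\cos\varphi(s/m)\,\mathbf e_s+\sin\varphi(s/m)\,\mathbf e_{s-m},$$
$$\mathbf q_s=\sin\varphi(s/m)\,\mathbf e_s-\cos\varphi(s/m)\,\mathbf e_{s-m}.$$
The pairs $\{s,s-m\}$ partition the half-integers of modulus less than $2\ell/3$. For $2\ell/3<s<n-2\ell/3$, set $\mathbf p_s=\mathbf e_s$. The $\mathbf p_s,\mathbf q_s$ form an orthonormal basis, obtained from the standard one by disjoint orthogonal transformations of order two. Moreover $\mathbf u_0=\mathbf p_{1/2}$.

Since $e^{\mathbf iM\theta_\lambda}=-1$, grouping the two members of each pair gives, for $M\le\ell/2$,
$$\sqrt M\,\mathbf u_\lambda=\sum_{M/3<s<2M/3}e^{-\mathbf is\theta_\lambda}\mathbf q_s+\sum_{2M/3<s<4M/3}e^{-\mathbf is\theta_\lambda}\mathbf p_s .$$
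For $M=n-\ell$ the same formula holds with the ranges $\ell/3<s<2\ell/3$ and $2\ell/3<s<n-2\ell/3$.

At each scale, $s$ runs through $M$ consecutive half-integers. So the matrix $(M^{-1/2}e^{-\mathbf is\theta_{M,k}})$ is a Fourier matrix multiplied on both sides by unitary diagonal matrices. Different scales use disjoint sets of vectors $\mathbf p_s,\mathbf q_s$, and none uses $\mathbf p_{1/2}$. This proves (i).

(ii) The terms with $s>0$ give $a_M$, and those with $s<0$ give $b_M$. The coefficient of $e^{\mathbf i(s-1/2)\theta}$ in either polynomial is $M^{-1/2}w(s/M)$, where $w$ is supported in $[-2,2]$ and has derivatives bounded independently of $n$. At the last scale this follows from $\ell\le M<3\ell$ and $n\le2M$. Repeated summation by parts gives (2.2).

(iii) We have
$$|\theta-\theta'|\le M^{-1}(1+M|\theta-\theta_\lambda|)(1+M|\theta'-\theta_\lambda|).$$
By (2.2) with $r=3$, the term of index $k$ has integral at most $CM^{-1}(1+M|\theta-\theta_\lambda|)^{-2}$. Now sum over the equispaced points $\theta_\lambda$. $\square$

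### The algebra $\mathcal L(n,K,Z)$

Let $K\ge1$ and let $Z\subset\mathbb T$ be finite. Set
$$\delta(\theta)=\min\{1,\operatorname{dist}(\theta,Z)\},$$
with $\delta\equiv1$ if $Z$ is empty. Call $\lambda=(M,k)$ *free* if
$$M\,\delta(\theta_\lambda)\ge K .$$
Call all other indices, including $0$, *coupled*. A free index has $M\ge K$.

The index $0$ and the scales $M<K$ contribute at most $2K$ coupled indices. Every other scale contributes at most $|Z|(K/\pi+1)$. So the number $B$ of coupled indices satisfies
$$B\le2K(1+|Z|\log_2n).\tag{2.4}$$

Consider the matrices $X$ for which $\langle X\mathbf u_\mu,\mathbf u_\lambda\rangle=0$ unless $\lambda=\mu$ or both indices are coupled. They form an algebra, isomorphic to $\mathbb C^{B\times B}\oplus\mathbb C^{n-B}$. We define $\mathcal L=\mathcal L(n,K,Z)$ as its $d$-th tensor power.

A block of $\mathcal L$ is specified by choosing $j$ directions in which the index is coupled and fixing a free index in each of the others. There are at most $\binom djn^{d-j}$ such blocks, each of order $B^j$. In particular, the block size is at most $B^d$.

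Choose signs $\xi_\lambda=\pm1$ for the free indices and define, on $L^2(\mathbb T)$,
$$I+\sum_{\lambda\text{ free}}(\xi_\lambda-1)\langle\,\cdot\,,\hat{\mathbf u}_\lambda\rangle\,\hat{\mathbf u}_\lambda.\tag{2.5}$$
This is a self-adjoint unitary operator which preserves $\mathbb C^n$. Let $W_i$ be an operator (2.5) acting on the variable $\theta_i$, with its own signs, and set $W=W_1\cdots W_d$.

**Lemma 2.3** *For every $N\times N$ matrix $A$, the best l.s. fit $\mathcal L_A$ is the average of $WAW$ over all choices of signs. Hence $\|\mathcal L_A\|\le\|A\|$, and $A\le A'$ implies $\mathcal L_A\le\mathcal L_{A'}$ for hermitian $A,A'$.*

**Proof.** In the tensor basis, the fit keeps the entries allowed in $\mathcal L$ and replaces the others by zero. Put $\xi_\lambda=1$ on coupled indices. The average of $\xi_\lambda\xi_\mu$ is one if $\lambda=\mu$ or both indices are coupled, and zero otherwise. So averaging in each direction has the same effect as the fit. $\square$

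Thus $\mathcal L_T$ is close to $T$ whenever every $W$ nearly commutes with multiplication by the symbol.

## 3 $\mathcal L_T$ as a Preconditioner ($T$ Multilevel Toeplitz)

We use the Schur test in the following form. If the row and column integrals of the norm of a kernel are all at most $\rho$, then the corresponding operator on $L^2$ has norm at most $\rho$.

### Continuous symbols

For a continuous $f:\mathbb T^d\to\mathbb C^{p\times p}$, let
$$\omega_f(h)=\sup\{\|f(\theta)-f(\theta')\|:\ |\theta_i-\theta_i'|\le h\text{ for all }i\}.$$
When $p>1$ the fit is taken in $\mathcal L\otimes\mathbb C^{p\times p}$. Lemma 2.3 then holds with $W\otimes I_p$ in place of $W$.

**Theorem 3.1** *Let $T=T_n(f)$ with $f$ continuous, and let $\mathcal L=\mathcal L(n,K,Z)$. Then*
$$\|T-\mathcal L_T\|\le C\,\omega_f(1/K),\tag{3.1}$$
*where $C$ depends only on $d$ and on the fixed function $\varphi$.*

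**Proof.** First let $f$ be Lipschitz in each variable with constant $\Lambda$. With the other variables fixed, the commutator $fW_i-W_if$ has kernel
$$\sum_{\lambda\text{ free}}(\xi_\lambda-1)\,\big(f(\theta)-f(\theta')\big)\,\hat{\mathbf u}_\lambda(\theta)\overline{\hat{\mathbf u}_\lambda(\theta')}.$$
By (2.3) and the Schur test, its norm is at most $C\Lambda\sum_{M\ge K}M^{-1}\le C\Lambda/K$, where the sum is over scales. Since the $W_i$ are unitary, $\|fW-Wf\|\le C\Lambda/K$.

The matrix $T$ is the compression to $\mathbb C^N$ of multiplication by $f$, and $W$ commutes with the projection onto $\mathbb C^N$. Hence $\|WTW-T\|\le C\Lambda/K$. Lemma 2.3 gives $\|T-\mathcal L_T\|\le C\Lambda/K$.

In general, let $f_1$ be the moving average of $f$ over cubes of side $2/K$. It is Lipschitz in each variable with constant $K\omega_f(1/K)$, and $\|f-f_1\|_\infty\le\omega_f(1/K)$. Apply the previous estimate to $f_1$, and the bound $\|A-\mathcal L_A\|\le2\|A\|$ to $A=T_n(f-f_1)$. $\square$

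**Remark 1.** Since $\mathcal L$ is an algebra, (3.1) extends to products. For instance, $\mathcal L_T^*\mathcal L_T\in\mathcal L$, and therefore
$$\|T^*T-\mathcal L_{T^*T}\|\le2\|T^*T-\mathcal L_T^*\mathcal L_T\|\le4\|T\|\,\|T-\mathcal L_T\|.$$
So, if $\|T^{-1}\|$ is bounded and $K\to\infty$, the whole spectrum of $\mathcal L_{T^*T}^{-1}T^*T$ tends to one. This is a strong multilevel form of the clustering for normal equations that is examined numerically, for other algebras, in [7]. $\square$

### Symbols with zeros, poles and jumps

For an ill-conditioned matrix, (3.1) is not enough, and a relative estimate is needed.

Let $\mathcal S(Z)$ be the class of scalar symbols $f\in L^1(\mathbb T^d)$ with the following property. On the set where no $\theta_i$ belongs to $Z$, the function $f$ is $C^1$, does not vanish, and satisfies, for some constant $\sigma$,
$$\Big|\frac{\partial f}{\partial\theta_i}\Big|\le\sigma\,\frac{|f|}{\delta(\theta_i)},\qquad i=1,\dots,d.\tag{3.2}$$
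Such a symbol is called *positive* if $f>0$ on that set. It is called *sectorial* if $\operatorname{Re}f\ge\gamma|f|$ there for some $\gamma>0$.

**Example 2.** The following symbols belong to $\mathcal S(Z)$.

1. The symbol $\big(\sum_i\sin^2(\theta_i/2)\big)^\alpha$, for any $\alpha>-d/2$, with $Z=\{0\}$.
2. A nonnegative trigonometric polynomial with finitely many zeros $z$, near each of which it is comparable to an even power of $\|\theta-z\|$. Here $Z$ consists of the coordinates of the zeros.
3. A positive function which is constant on each box cut out by the hyperplanes $\theta_i\in Z$.
4. The fractional diffusion symbol $-\sum_ic_ie^{-\mathbf i\theta_i}(1-e^{\mathbf i\theta_i})^{\alpha_i}$, $c_i>0$, $1<\alpha_i<2$, with $Z=\{0\}$. It is sectorial, because its $i$-th term has argument at most $(1-\alpha_i/2)\pi$ in modulus. $\square$

**Theorem 3.2** *Let $f\in\mathcal S(Z)$ and $a>0$. Set $T=T_n(f)$, $H=T_n(|f|)$ and $\mathcal L=\mathcal L(n,K,Z)$. There is a constant $C$, depending on $f,Z,a$, such that for all $n\ge2$ and $K\ge n^a$,*
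$$\|H^{-1/2}(T-\mathcal L_T)H^{-1/2}\|\le C/K.\tag{3.3}$$
*In particular, if $f$ is positive, then $(1-C/K)T\le\mathcal L_T\le(1+C/K)T$.*

The proof rests on a commutator estimate in one variable.

**Lemma 3.3** *Let $g\in L^2(\mathbb T)$ be $C^1$ and nonzero off $Z$, with $|g'|\le\sigma|g|/\delta$ there. If $W$ is an operator (2.5), then for every trigonometric polynomial $v$ and every $r\ge0$,*
$$\|gWv-W(gv)\|_2\le\frac{C_\sigma}K\|gv\|_2+C_r\,n^2K^{-r}\|g\|_2\|v\|_2.\tag{3.4}$$

**Proof.** The function on the left is
$$\sum_{\lambda\text{ free}}(\xi_\lambda-1)\int\big(g(\theta)-g(\theta')\big)\hat{\mathbf u}_\lambda(\theta)\overline{\hat{\mathbf u}_\lambda(\theta')}\,v(\theta')\,d\theta'.$$
Write $\delta_\lambda=\delta(\theta_\lambda)$, and let $J_\lambda$ be the arc $|\theta-\theta_\lambda|\le\delta_\lambda/2$. Split the term of index $\lambda$ according to whether $(\theta,\theta')$ lies in $J_\lambda\times J_\lambda$ or not.

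On $J_\lambda$ we have $\delta_\lambda/2\le\delta\le3\delta_\lambda/2$, and so $|g'/g|\le2\sigma/\delta_\lambda$. Therefore
$$|g(\theta)-g(\theta')|\le C_\sigma\frac{|\theta-\theta'|}{\delta_\lambda}\,|g(\theta')|,\qquad\theta,\theta'\in J_\lambda .$$
The first part is thus dominated by $C_\sigma$ times the operator, applied to $|gv|$, with symmetric kernel
$$\sum_{\lambda\text{ free}:\ \theta,\theta'\in J_\lambda}\frac{|\theta-\theta'|}{\delta_\lambda}\,|\hat{\mathbf u}_\lambda(\theta)\hat{\mathbf u}_\lambda(\theta')| .$$
If $\lambda$ is free and $\theta\in J_\lambda$, then $M\delta(\theta)\ge K/2$ and $1/\delta_\lambda\le3/(2\delta(\theta))$. By (2.3), the row integral at $\theta$ is at most
$$\sum_{M\ge K/(2\delta(\theta))}\frac C{M\delta(\theta)}\le\frac CK .$$
The Schur test gives the first term of (3.4).

Outside $J_\lambda\times J_\lambda$, one of the two points has distance at least $K/(2M)$ from $\theta_\lambda$. By (2.2), $|\hat{\mathbf u}_\lambda(\theta)\hat{\mathbf u}_\lambda(\theta')|\le C_rnK^{-r}$ there. Since there are at most $n$ indices, the second part is bounded pointwise by
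$$C_rn^2K^{-r}\big(|g(\theta)|+\|g\|_2\big)\|v\|_2 .$$
This gives the second term. $\square$

**Proof of Theorem 3.2.** Write $\|\mathbf v\|_H^2=\langle H\mathbf v,\mathbf v\rangle$. We first show that
$$\|\mathbf v\|\le Cn^{d\sigma/2}\|\mathbf v\|_H.\tag{3.5}$$
The hyperplanes $\theta_i\in Z$ cut $\mathbb T^d$ into finitely many boxes. Integrate (3.2) from the centre of a box, one coordinate at a time. This gives $|f(\theta)|\ge c_f\prod_i\delta(\theta_i)^\sigma$ with $c_f>0$. If $Z$ is empty, the same bound follows from compactness.

For a unit vector $\mathbf v$, the integral of $|\hat{\mathbf v}|^2$ over all variables except $\theta_i$ is at most $n$. Put $h=1/(d(1+|Z|)n)$. Then the set where some $\delta(\theta_i)<h$ carries less than half of the mass of $|\hat{\mathbf v}|^2$. Hence $\|\mathbf v\|_H^2\ge c_fh^{d\sigma}/2$, which proves (3.5).

Now set $g_1=f|f|^{-1/2}$ and $g_2=|f|^{1/2}$, and let $g$ denote either function. It satisfies (3.2) with $2\sigma$ in place of $\sigma$, and $\|g\hat{\mathbf v}\|_2=\|\mathbf v\|_H$.

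Apply Lemma 3.3 in the variable $\theta_i$, for almost every value of the others. Take the $L^2$ norm in those variables, using $\|\hat{\mathbf v}\|_\infty\le n^{d/2}\|\mathbf v\|$ in the last term. We obtain
$$\|(gW_i-W_ig)\hat{\mathbf v}\|_2\le\frac CK\|\mathbf v\|_H+C_rn^{2+d/2}K^{-r}\|f\|_1^{1/2}\|\mathbf v\|.$$
Choose $r$ so that $a(r-1)\ge2+d/2+d\sigma/2$. By (3.5), the right hand side is then at most $CK^{-1}\|\mathbf v\|_H$. In particular, $\|W_i\mathbf v\|_H\le(1+C/K)\|\mathbf v\|_H$. Moving $g$ past $W_1,\dots,W_d$ in turn gives
$$\|(gW-Wg)\hat{\mathbf v}\|_2\le\frac CK\|\mathbf v\|_H.\tag{3.6}$$

Finally, $f=g_1\overline{g_2}$ and $W$ is unitary on $L^2(\mathbb T^d)$. So
$$\langle WTW\mathbf v,\mathbf w\rangle=\langle g_1W\hat{\mathbf v},g_2W\hat{\mathbf w}\rangle,\qquad
\langle T\mathbf v,\mathbf w\rangle=\langle Wg_1\hat{\mathbf v},Wg_2\hat{\mathbf w}\rangle .$$
By (3.6), these numbers differ by at most $CK^{-1}\|\mathbf v\|_H\|\mathbf w\|_H$. Averaging over $W$ proves (3.3). $\square$

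### The cost of the method

Choose
$$K=\frac{n^{1/3}}{2(1+|Z|\log_2n)}.\tag{3.7}$$
For large $n$ we have $K\ge n^{1/4}$, and (2.4) gives $B\le n^{1/3}$. Factoring all blocks of a matrix of $\mathcal L$ then costs
$$O\Big(\sum_j\tbinom djn^{d-j}B^{3j}\Big)=O(N)$$
operations. Together with Lemma 2.2(i), this shows that a system in $\mathcal L$ is solved in $O(N\log N)$ operations.

For $d\ge2$ and any fixed $A>0$, Lemma 5.1 in the Appendix computes at the same cost a matrix $P\in\mathcal L$ with $\|P-\mathcal L_T\|\le Cn^{-A}\|T\|$.

**Corollary 3.4** *Let $d\ge2$, let $f$ be fixed, and let $K$ be given by (3.7). Compute $P$ as above, with $A$ sufficiently large.*

*(i) If $f$ is matrix valued and Hölder continuous of exponent $\alpha\in(0,1]$, and if $\|T_n(f)^{-1}\|$ is bounded for large $n$, then, with $Z=\emptyset$,*
$$\|I-P^{-1}T\|=O(n^{-\alpha/3}).$$

*(ii) If $f\in\mathcal S(Z)$ is sectorial, in particular if it is positive, then, in the operator norm induced by $\|\cdot\|_H$,*
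$$\|I-P^{-1}T\|_H=O(n^{-1/3}\log n).$$

*In both cases, for large $n$, the iteration $\mathbf x\leftarrow\mathbf x+P^{-1}(\mathbf b-T\mathbf x)$ reduces the error in the corresponding norm by a factor $\eta\in(0,1)$ in $O(N\log(N/\eta))$ operations, including the construction of $P$.*

**Proof.** Part (i) follows from (3.1) and a Neumann series.

In (ii), the hermitian part of $H^{-1/2}TH^{-1/2}$ is at least $\gamma I$, so its inverse has norm at most $1/\gamma$. By (3.5) and $\|T\|\le N\|f\|_1$, estimate (3.3) also holds for $P$ when $A$ is large. A Neumann series again gives the result.

In both cases $O(1+\log(1/\eta)/\log n)$ steps suffice. Each costs $O(N\log N)$ operations, since $T$ can be applied by circulant embedding. $\square$

## 4 The Minimal Order of the Blocks

The lower bounds in this section apply to every preconditioner in the algebra, not only to the best l.s. fit.

Consider the $2d$ test matrices
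$$T_n(2+\cos\theta_i),\qquad T_n(2+\sin\theta_i),\qquad i=1,\dots,d.$$
Their eigenvalues lie in $[1,3]$. Let $\nu(\beta,\varepsilon,n)$ be the least integer $r$ for which some algebra $\mathcal L$ of block size at most $\beta$ has the following property: for each test matrix $T$ there is a pd $P\in\mathcal L$ such that at most $r$ eigenvalues of $P^{-1}T$ lie outside $[1-\varepsilon,1+\varepsilon]$.

**Theorem 4.1** *Let $c=1/(12000\,d)$. There is a constant $C$, depending only on $d$, such that for $0<\varepsilon<1$, $n\ge1/\varepsilon$ and $1\le j\le d$:*

*(i) if $1\le\beta\le(c/\varepsilon)^j$, then $\nu(\beta,\varepsilon,n)\ge c\,\varepsilon\,n^{d-j}$;*

*(ii) if $\beta\ge(C/\varepsilon)^{j-1}$, then $\nu(\beta,\varepsilon,n)\le C\varepsilon^{-j}n^{d-j}$;*

*(iii) if $\beta\ge(C/\varepsilon)^d$, then $\nu(\beta,\varepsilon,n)=0$.*

*The upper bounds are attained by best l.s. fits.*

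**Proof of (ii) and (iii).** Take $Z=\emptyset$ and $K=C_1/\varepsilon$, so that $B\le2K$. For a test matrix, $\mathcal L_T\ge I$ and $\|T-\mathcal L_T\|\le\varepsilon$ if $C_1$ is large enough. This proves (iii).

For (ii), keep the blocks of $\mathcal L$ having at most $j-1$ coupled directions. Replace all other blocks by diagonal algebras. The new algebra has block size at most $B^{j-1}$, and its fit to $T$ is pd.

The quadratic form of this fit agrees with that of $\mathcal L_T$ on a subspace of codimension at most $\binom djB^jn^{d-j}$. By the minimax principle, at most that many eigenvalues lie on each side of $[1-\varepsilon,1+\varepsilon]$. $\square$

For the lower bound we show that a block containing a vector close to a face of codimension $j$ must nearly contain about $\varepsilon^{-j}$ orthogonal shifts of that vector.

**Proof of (i).** The hypothesis implies $\varepsilon\le c$. Set $D=n^{d-j}$, and suppose that an algebra of block size at most $\beta$ achieves $r<c\varepsilon D$ outliers. We may enlarge it to the algebra $\mathcal L$ of all matrices preserving its blocks.

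*Approximation of the shifts.* Let $T$ be a test matrix and $P$ its preconditioner. All but $r$ eigenvalues of $T^{-1/2}PT^{-1/2}-I$ have modulus at most $\varepsilon/(1-\varepsilon)$. So $P-T$ is a matrix of norm at most $4\varepsilon$ plus one of rank at most $r$.

Combining the cosine and sine matrices, we obtain an element of $\mathcal L$ which differs from the shift $S_i=T_n(e^{\mathbf i\theta_i})$ by norm at most $8\varepsilon$ plus rank at most $2r$. It has at most $2r$ singular values above $1+8\varepsilon$. Reduce these to $1+8\varepsilon$, block by block. This yields $X_i\in\mathcal L$ with
$$X_i=S_i+E_i+R_i,\qquad\|E_i\|\le8\varepsilon,\quad\operatorname{rank}R_i\le4r,\quad\|X_i\|\le1+8\varepsilon .$$
Consequently, a product of $m$ factors $X_i$ or $X_i^*$ differs from the corresponding product of shifts by $E+R$, where
$$\|E\|\le(1+8\varepsilon)^m-1,\qquad\operatorname{rank}R\le4mr,\qquad\|R\|\le2(1+8\varepsilon)^m.\tag{4.1}$$

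*Vectors close to a face.* Let $\Pi$ be the coordinate projection onto $x_1=\dots=x_j=0$. It has rank $D$. Set
$$Y_0=\sum_{i\le j}S_iS_i^*,\qquad Y=\sum_{i\le j}X_iX_i^*\in\mathcal L .$$
Then $Y_0\Pi=0$ and $Y_0\ge I-\Pi$. By (4.1) with $m=2$, every orthogonal projection $Q$ of rank $D$ satisfies
$$|\operatorname{tr}Q(Y-Y_0)|\le d(24\varepsilon D+64r)\le88d\varepsilon D .$$

Choose orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_D$ for the $D$ smallest eigenvalues of $Y$, each lying in a single block. Let $Q$ project onto their span. Since $\operatorname{tr}QY\le\operatorname{tr}\Pi Y$,
$$\|(I-\Pi)Q\|_F^2\le\operatorname{tr}QY_0\le176d\varepsilon D\le D/64.\tag{4.2}$$

*Counting dimensions.* Set $k=\lfloor1/(80d\varepsilon)\rfloor$. Then $75c/\varepsilon\le k\le n$ and $(1+8\varepsilon)^{dk}<9/8$. For $\alpha\in\{0,\dots,k-1\}^j$, write $X^\alpha=X_1^{\alpha_1}\cdots X_j^{\alpha_j}$, and define $S^\alpha$ in the same way.

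Since $4dkr\le cD/20$, estimates (4.1) and (4.2) give
$$\|X^\alpha Q-S^\alpha\Pi Q\|_F\le\tfrac18\sqrt D+\tfrac94\sqrt{4dkr}+\tfrac18\sqrt D\le\tfrac38\sqrt D.\tag{4.3}$$

Fix $l$. The $k^j$ vectors $S^\alpha\Pi\mathbf v_l$ are orthogonal, and each has norm $\|\Pi\mathbf v_l\|$. The vectors $X^\alpha\mathbf v_l$ all lie in one block, of dimension at most $\beta$. The squared norms of the projections of an orthonormal family onto that block sum to at most $\beta$. Hence
$$\sum_\alpha\|X^\alpha\mathbf v_l-S^\alpha\Pi\mathbf v_l\|^2\ge(k^j-\beta)\|\Pi\mathbf v_l\|^2 .$$

Here $k^j>\beta$. Summing over $l$ and using (4.2) and (4.3), we find
$$\tfrac9{64}k^jD\ge\tfrac{63}{64}(k^j-\beta)D .$$
Thus $\beta\ge\frac67k^j>(c/\varepsilon)^j$, a contradiction. $\square$

**Corollary 4.2** *Let $d\ge2$.*

*(i) A sequence of algebras of bounded block size fails to provide superlinear preconditioners for at least one test symbol.*

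*(ii) For every sequence $\beta_n\to\infty$, there are algebras $\mathcal L_n$, of block size at most $\beta_n$ for large $n$, such that for every continuous $f>0$ the whole spectrum of $(\mathcal L_n)_{T_n(f)}^{-1}T_n(f)$ tends to one.*

**Proof.** For (i), let $\beta$ bound the block sizes and apply Theorem 4.1(i) with $j=1$ and $\varepsilon=c/\beta$. For (ii), apply Theorem 3.1 with $Z=\emptyset$ and $K=\beta_n^{1/d}/2$. $\square$

### The position of the zeros

The algebra of Theorem 3.2 depends on $Z$. The next result shows that this cannot be avoided with small blocks, even for translates of the discrete Laplacian.

**Theorem 4.3** *For $\zeta\in\mathbb T^d$, let $T_\zeta=T_n\big(\sum_i(2-2\cos(\theta_i-\zeta_i))\big)$. Suppose that, for every $\zeta$, the algebra $\mathcal L$ contains a pd matrix $P$ with*
$$P\le T_\zeta\le(1+1/d)P .$$
*Then the block size of $\mathcal L$ is greater than $\frac34\,2^{-d}N$.*

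**Proof.** The two smallest eigenvalues $\mu_1<\mu_2$ of $T_\zeta$ do not depend on $\zeta$. With one level, their ratio is $4\cos^2\frac\pi{2n+2}\ge3$. With $d$ levels, it follows that $\mu_2\ge(1+2/d)\mu_1$. A unit eigenvector for $\mu_1$ is
$$\psi_\zeta(x)=e^{-\mathbf ix\cdot\zeta}\prod_i\sqrt{\frac2{n+1}}\,\sin\frac{\pi(x_i+1)}{n+1}.$$

Fix a decomposition into blocks. Let $\Pi$ project onto a sum of blocks, and set $R=I-2\Pi$. This unitary matrix commutes with $P$, so
$$\langle T_\zeta R\psi_\zeta,R\psi_\zeta\rangle\le(1+1/d)\langle P\psi_\zeta,\psi_\zeta\rangle\le(1+1/d)\mu_1 .$$
The gap between $\mu_1$ and $\mu_2$ then forces $|\langle R\psi_\zeta,\psi_\zeta\rangle|^2\ge1/2$. In particular,
$$\|\Pi\psi_\zeta\|^2\notin[1/4,3/4].\tag{4.4}$$

If every block carried less than $1/4$ of the squared norm of $\psi_\zeta$, some sum of blocks would violate (4.4). So one block carries more than $3/4$. By (4.4), continuity, and the connectedness of $\mathbb T^d$, it is the same block $V$ for all $\zeta$.

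The average of $\psi_\zeta\psi_\zeta^*$ over $\zeta$ is diagonal, with entries at most $(2/n)^d$. Taking its trace on $V$ gives $3/4<(2/n)^d\dim V$. $\square$

**Problem 1:** Theorem 3.2 does not cover symbols vanishing on a curve outside the coordinate hyperplanes. For a prescribed curve, is there an algebra with $O(N\log N)$ arithmetic in which the fit is asymptotically exact?

**Problem 2:** Does Theorem 3.1 have an analogue, with blocks of order depending only on the accuracy, when the index cube is replaced by the lattice points of a large convex domain?

## 5 Appendix

We count arithmetic operations, regarding the values of $\varphi$ and of the trigonometric functions as available.

**Lemma 5.1** *Fix $d\ge2$, $Z$ and $A>0$, and let $K$ be given by (3.7). For large $n$, a matrix $P\in\mathcal L(n,K,Z)$ satisfying*
$$\|P-\mathcal L_T\|\le Cn^{-A}\|T\|$$
*can be computed, in block form, from the coefficients of the Toeplitz matrix $T$ in $O(N\log N)$ operations. If $T$ is hermitian, $P$ can be taken hermitian.*

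**Proof.** Matrix valued symbols of fixed order are treated entry by entry, so let the symbol be scalar.

With one level, the entries of $\mathcal L_T$ in the basis $U$ are the numbers $\langle T\mathbf u_\mu,\mathbf u_\lambda\rangle$ with $\lambda=\mu$ or with both indices coupled. They are at most $n+B^2\le2n$ linear forms in $\mathbf t=(t_m)_{|m|<n}$, with coefficients of modulus at most one. Denote this linear map by $\Phi$. With $d$ levels, the required entries are $\Phi^{\otimes d}\mathbf t$.

We construct a linear map $\tilde\Phi$, applicable in $O(n\log n)$ operations, such that for every fixed $r$,
$$\|(\tilde\Phi-\Phi)\mathbf t\|_\infty\le C_rn^2K^{-r}\|\mathbf t\|_\infty.\tag{5.1}$$

Set $f=\sum_{|m|<n}t_me^{\mathbf im\theta}$. Let $M$ be the larger of the scales of $\lambda$ and $\mu$. The index $0$ is assigned scale one; note that $\hat{\mathbf u}_0=(1+e^{\mathbf in\theta}e^{-\mathbf i\theta})/\sqrt2$. By (2.1), $\langle T\mathbf u_\mu,\mathbf u_\lambda\rangle$ is a sum of four integrals
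$$\int e^{\mathbf iqn\theta}f(\theta)\,w(\theta)\,d\theta,\qquad q\in\{-1,0,1\},$$
where $w$ has degree at most $4M$.

We may replace $e^{\mathbf iqn\theta}f$ by its Fourier partial sum $f_{q,M}$ of degree $4M$. The rectangle rule on the $10M$ nodes $2\pi l/(10M)$ is then exact. The values of all the $f_{q,M}$ at their nodes are obtained by FFT in $O(\sum_MM\log M)=O(n\log n)$ operations.

For the diagonal entries at scale $M$, the functions $w$ are translates by $\theta_\lambda$ of four fixed polynomials, and every $\theta_\lambda$ is a node. The quadrature sums are therefore cyclic convolutions, computed exactly in $O(M\log M)$ operations.

For a pair of coupled indices with $M<K$, use all the nodes. If $M\ge K$, use only the $O(K)$ nodes at distance less than $2K/M$ from $Z$. The index of scale $M$ has its frequency at distance less than $K/M$ from $Z$. Thus (2.2) gives $|w|\le C_rMK^{-r}$ at every discarded node. Since $|f_{q,M}|\le9M\|\mathbf t\|_\infty$, this proves (5.1). All these sums together cost $O(KB^2)=O(n)$ operations.

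The values of the polynomials in (2.1) needed at the nodes do not depend on $T$. They are tabulated once, by FFT, in $O(Bn\log n)$ operations. This is $O(N)$, because $d\ge2$.

Now apply $\tilde\Phi$ along each of the $d$ directions. Every intermediate array has at most $(2n)^d$ entries, so the cost is $O(N\log N)$. By (5.1) and $\|\mathbf t\|_\infty\le\|T\|$, the resulting matrix satisfies
$$\|P-\mathcal L_T\|\le C_rn^{2d+1}K^{-r}\|T\|$$
for $r\ge4$. Since $K\ge n^{1/4}$, a sufficiently large $r$ gives the assertion. If $T$ is hermitian, replace $P$ by its hermitian part. $\square$

## References

[1] A. Aricò, M. Donatelli, S. Serra-Capizzano, V-cycle optimal convergence for certain (multilevel) structured linear systems, *SIAM J. Matrix Anal. Appl.* **26** (2004) 186–214.

[2] I. D. Berg, On approximation of normal operators by weighted shifts, *Michigan Math. J.* **21** (1975) 377–383.

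[3] N. P. Brown, Herrero's approximation problem for quasidiagonal operators, *J. Funct. Anal.* **186** (2001) 360–365.

[4] R. Chan, M. Ng, Conjugate gradient methods for Toeplitz systems, *SIAM Review* **38** (1996) 427–482.

[5] T. F. Chan, An optimal circulant preconditioner for Toeplitz systems, *SIAM J. Sci. Statist. Comput.* **9** (1988) 766–771.

[6] R. R. Coifman, Y. Meyer, Remarques sur l'analyse de Fourier à fenêtre, *C. R. Acad. Sci. Paris Sér. I Math.* **312** (1991) 259–261.

[7] C. Di Fiore, S. Fanelli, P. Zellini, On the best least squares fit to a matrix and its applications, in: C. E. Stedman (Ed.), *Algebra and Algebraic Topology*, Chapter 3, 73–109.

[8] C. Di Fiore, P. Zellini, Matrix algebras in optimal preconditioning, *Linear Algebra Appl.* **335** (2001) 1–54.

[9] D. Fasino, D. Furchì, V. Loi, S. Serra-Capizzano, Matrix algebras with orthogonal Cauchy-like transforms and Toeplitz approximation: a negative result, arXiv:2610.16723 (2026).

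[10] A. Israel, A. Mayeli, On the eigenvalue distribution of spatio-spectral limiting operators in higher dimensions, arXiv:2301.09616 (2023).

[11] Y. Meyer, *Wavelets and Operators.* Cambridge University Press: Cambridge, 1992.

[12] D. Noutsos, S. Serra Capizzano, P. Vassalos, Matrix algebra preconditioners for multilevel Toeplitz systems do not insure optimal convergence rate, *Theoret. Comput. Sci.* **315** (2004) 557–579.

[13] D. Noutsos, S. Serra-Capizzano, P. Vassalos, Essential spectral equivalence via multiple step preconditioning and applications to ill conditioned Toeplitz matrices, arXiv:1404.5332 (2014).

[14] S. Serra Capizzano, Matrix algebra preconditioners for multilevel Toeplitz matrices are not superlinear, *Linear Algebra Appl.* **343–344** (2002) 303–319.

[15] S. Serra Capizzano, E. Tyrtyshnikov, Any circulant-like preconditioner for multilevel matrices is not superlinear, *SIAM J. Matrix Anal. Appl.* **21** (1999) 431–439.

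[16] S. Serra Capizzano, E. Tyrtyshnikov, How to prove that a preconditioner cannot be superlinear, *Math. Comp.* **72** (2003) 1305–1316.
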